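# A short proof of the Karush-Kuhn-Tucker theorem of linear vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goberna, Guerra-Vazquez and Todorov proved that, under the local Farkas-Minkowski constraint qualification, Karush-Kuhn-Tucker multipliers characterize the weakly and the properly efficient points of a linear vector semi-infinite problem. We give a short self-contained proof of their whole theorem, including the bound on the number of multipliers and the sufficient condition for strong efficiency. One minimization produces the objective weights for both kinds of efficiency, and one linear dependence argument produces the constraint multipliers and bounds their number. Only the Weierstrass theorem, one derivative and linear algebra are needed. We also deduce the version for continuous problems under the extended Kuhn-Tucker qualification with a closed active cone.

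**Keywords:** Linear vector semi-infinite optimization; Proper efficiency; Constraint qualifications; KKT conditions

## 1 Introduction

A linear vector semi-infinite optimization (VSIO) problem is written

$$P:\ \text{"min"}\ f(x)=(c_1'x,\dots,c_p'x)\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T, \tag{1}$$

with $c_i,a_t\in\mathbb R^n$, $b_t\in\mathbb R$ and an arbitrary index set $T$. If $T$ is a compact Hausdorff space on which $t\mapsto(a_t,b_t)$ is continuous, $P$ is called *continuous*. Let $X$ be the feasible set, and fix $\bar x\in X$ for the whole paper. This point is

- *weakly efficient* if no $x\in X$ has $c_i'x<c_i'\bar x$ for all $i$;
- *strongly efficient* if no $x\in X\setminus\{\bar x\}$ has $c_i'x\le c_i'\bar x$ for all $i$;
- *properly efficient* (Geoffrion [5]) if there is $\rho>0$ such that, whenever $x\in X$ and $c_i'x<c_i'\bar x$, some $j$ satisfies $c_j'x>c_j'\bar x$ and $c_i'(\bar x-x)\le\rho\,c_j'(x-\bar x)$.

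The corresponding sets of points are $X_{wE}$, $X_{sE}$ and $X_{pE}$. The *active indices* form the set $T(\bar x)=\{t\in T:a_t'\bar x=b_t\}$. The *active cone* $A(\bar x)$ consists of the finite nonnegative combinations of the vectors $a_t$, $t\in T(\bar x)$. Empty sums are zero.

Our subject is the Karush-Kuhn-Tucker (KKT) theorem of Goberna, Guerra-Vazquez and Todorov [6, Theorem 23]. Their proof rests on five results:

- the weighted sum theorem for weak efficiency (see [3]);
- Geoffrion's theorem for proper efficiency [5], whose proof applies a theorem of the alternative once for each objective;
- a uniqueness criterion for scalar problems [10];
- the dual form of the local Farkas-Minkowski constraint qualification (c.q.) [9, Theorem 5.7], which depends on the Farkas lemma;
- Carathéodory's theorem.

Extensions to convex data appear in [7] and [8]. In [8] the dual form of the c.q. is taken as its definition, and weak efficiency is treated through tangent cones, the bipolar theorem and strong separation.

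The proof below invokes none of these results and no separation theorem. The weights are a point of least coordinate sum in the closure of an exponential image, and the same point serves for weak and for proper efficiency (Lemma 2). The multipliers are coordinates in a basis, because an irredundant subsystem is linearly independent (Lemma 4). Thus there is no induction, no proof that finitely generated cones are closed, and no separate reduction of the number of multipliers.

The conclusions of both lemmas are classical, and their proofs have antecedents. Sums of exponentials are used to prove Gordan's theorem in [1, Section 2.2] and to construct equivalent martingale measures in [13]. Irreducibly inconsistent systems were studied by Fan [4]. Conforti, Di Summa and Zambelli [2] derived the Farkas lemma from such systems by passing to systems of equations (see also [14, Section 10], and [11] for a short proof through closedness). We replace that passage with the sign splitting from Radon's proof of Helly's theorem [12]. Our contribution is the adaptation of these devices that makes them yield all of [6, Theorem 23] directly from the definitions.

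Section 2 constructs the weights, and Section 3 treats the constraint qualifications. Section 4 proves the main theorem, using only Sections 2 and 3.1. Section 5 deduces the necessary conditions of [6, Theorem 24 and Corollary 29] for continuous problems.

## 2 Feasible directions and weights

We write $\mathbb R^p_+$ and $\mathbb R^p_{++}$ for the sets of vectors with nonnegative and with positive coordinates. For $y\in\mathbb R^p$, put

$$m(y)=\max_i y_i,\qquad \exp y=(e^{y_1},\dots,e^{y_p}).$$

Since $X$ is convex, the cone of feasible directions and its image,

$$D=\{s(x-\bar x):s\ge0,\ x\in X\},\qquad Y=f(D),$$

are convex cones. The first lemma only rewrites the definitions.

**Lemma 1** *The following equivalences hold:*

*(i) $\bar x\in X_{wE}$ if and only if $m(y)\ge0$ for all $y\in Y$.*

*(ii) $\bar x\in X_{pE}$ if and only if, for some $\rho>0$, one has $y_i+\rho\,m(y)\ge0$ for all $y\in Y$ and all $i$.*

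*(iii) $\bar x\in X_{sE}$ if and only if $m(f(d))>0$ for all $d\in D\setminus\{0_n\}$.*

**Proof:** By positive homogeneity, it suffices to test the conditions on $d=x-\bar x$ and $y=f(d)$, with $x\in X$. Then (i) and (iii) are the definitions. The inequality in (ii) is automatic if $y_i\ge0$. If $y_i<0$, it says exactly that some $j$ has $y_j>0$ and $-y_i\le\rho y_j$. $\square$

**Lemma 2** *There exists $\lambda\in\mathbb R^p_+$ with $\lambda'y\ge0$ for all $y\in Y$, such that $\lambda\ne0_p$ if $\bar x\in X_{wE}$, and $\lambda\in\mathbb R^p_{++}$ if $\bar x\in X_{pE}$.*

**Proof:** Let $W\subset\mathbb R^p_+$ be the closure of $\{\exp y:y\in Y\}$. The function $w\mapsto\sum_iw_i$ has compact sublevel sets on the nonempty set $W$, so it has a minimizer $\lambda\in W$.

Fix $y\in Y$ and $s\ge0$. Since $Y+sy\subset Y$, the continuous map $w\mapsto(w_ie^{sy_i})_{i=1}^p$ sends $W$ into $W$. Hence

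$$\sum_{i=1}^p\lambda_ie^{sy_i}\ge\sum_{i=1}^p\lambda_i\quad\text{for all }s\ge0,$$

and the right derivative at $s=0$ gives $\lambda'y\ge0$.

Now exponentiate the inequalities of Lemma 1 and pass to the closure. If $\bar x\in X_{wE}$, then $m(w)\ge1$ on $W$, so $\lambda\ne0_p$. If $\bar x\in X_{pE}$, then $w_i\,m(w)^\rho\ge1$ on $W$, so every $\lambda_i$ is positive. $\square$

The next example illustrates the role of the closure.

**Example 3** Take $f(x)=(x_1,x_2)$ and the constraints $tx_1+(1-t)x_2\ge t-t^2$, $t\in[0,1]$, as in [6, Example 2]. At the properly efficient point $(\frac14,\frac14)$, the closure of $Y$ is $\{y:y_1+y_2\ge0\}$. So $W=\{w\in\mathbb R^2_+:w_1w_2\ge1\}$ and $\lambda=(1,1)$. At $(1,0)$, which is weakly but not properly efficient, the closure of $Y$ is $\mathbb R\times\mathbb R_+$. So $W=\mathbb R_+\times[1,\infty)$ and $\lambda=(0,1)$, which is not itself an exponential.

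## 3 Constraint qualifications

An inequality is a *consequence* of a system when all solutions of the system satisfy it. We use the following two qualifications as they are defined in [6].

### 3.1 The local Farkas-Minkowski c.q.

The *local Farkas-Minkowski c.q.* (LFMCQ) holds at $\bar x$ if each inequality $c'x\ge c'\bar x$, $c\ne0_n$, that is valid on $X$ is a consequence of finitely many constraints of $P$. To exploit it we prove the Farkas lemma and Carathéodory's bound together.

**Lemma 4** *Let $c,g_1,\dots,g_q\in\mathbb R^n$. Suppose that $c'd\ge0$ is a consequence of the system*

$$g_k'd\ge0,\quad k=1,\dots,q, \tag{2}$$

*but of no proper subsystem. Then $g_1,\dots,g_q$ are linearly independent, and $c$ is a nonnegative combination of them.*

**Proof:** For each $j$, minimality gives $d_j$ with $c'd_j<0$ and $g_k'd_j\ge0$ for all $k\ne j$. Suppose that the $g_k$ are dependent. Then the square matrix $(g_k'd_j)_{k,j}$ has dependent rows, so its kernel contains a vector $v\neq 0_q$. Changing the sign of $v$ if needed, we may assume that some $v_j$ is positive. For every $k$,

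$$\sum_{j:\,v_j>0}v_j\,g_k'd_j=\sum_{j:\,v_j<0}|v_j|\,g_k'd_j .$$

The index $j=k$ is absent from at least one side, so the common value is nonnegative. Thus $d=\sum_{j:\,v_j>0}v_jd_j$ solves (2). But $c'd<0$, a contradiction.

We can therefore extend the $g_k$ to a basis $g_1,\dots,g_n$. If $u_1,\dots,u_n$ is the dual basis, then $c=\sum_{j=1}^n(c'u_j)g_j$. Every $u_j$ solves (2), and so does $-u_j$ for $j>q$. Hence all the coefficients $c'u_j$ are nonnegative, and those with $j>q$ vanish. $\square$

### 3.2 The extended Kuhn-Tucker c.q.

This subsection is needed only in Section 5. Let $P$ be continuous. The function $\varphi(x)=\min_{t\in T}(a_t'x-b_t)$ is finite and concave, so it has directional derivatives $\varphi'(\bar x;d)$. The *extended Kuhn-Tucker c.q.* (EKTCQ) holds at $\bar x$ if each $d$ with $\varphi'(\bar x;d)\ge0$ is the initial velocity of a $C^1$ arc in $X$ starting at $\bar x$. The following implication is essentially known (compare [8, Theorem 1]). We include a direct proof.

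**Lemma 5** *If $P$ is continuous, EKTCQ holds at $\bar x$ and $A(\bar x)$ is closed, then LFMCQ holds at $\bar x$.*

**Proof:** Let $c\ne0_n$ satisfy $c'x\ge c'\bar x$ on $X$. Then $\bar x$ is not interior to $X$, so $\varphi(\bar x)=0$ by continuity of $\varphi$. Let $a$ be a point of $A(\bar x)$ nearest to $c$, and put $d=a-c$. Comparing $a$ with $a+sa_t$, $t\in T(\bar x)$, and with $(1\pm s)a$, for small $s>0$, we obtain

$$a_t'd\ge0\ \text{ for all } t\in T(\bar x),\qquad a'd=0.$$

In particular, $c'd=-\|d\|^2$.

Given $\varepsilon>0$, the compact set $\{t:a_t'd\le-\varepsilon\}$ contains no active index. On this set $a_t'\bar x-b_t$ has a positive lower bound and $a_t'd$ is bounded, so all its constraints hold at $\bar x+sd$ for small $s>0$. Every other index satisfies $a_t'(\bar x+sd)-b_t\ge-\varepsilon s$. Hence $\varphi'(\bar x;d)\ge-\varepsilon$, and so $\varphi'(\bar x;d)\ge0$.

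Differentiating $c'x$ along the arc supplied by EKTCQ gives $c'd\ge0$, whence $d=0_n$. Thus $c=\sum_t\mu_ta_t$, a finite sum over active indices with $\mu_t\ge0$. The identity $c'(x-\bar x)=\sum_t\mu_t(a_t'x-b_t)$ shows that these finitely many constraints imply $c'x\ge c'\bar x$. $\square$

## 4 KKT conditions in general VSIO

We say that *(KKT) holds at $\bar x$* if there are $\lambda\in\mathbb R^p_+\setminus\{0_p\}$, indices $t^1,\dots,t^q\in T(\bar x)$ with $0\le q\le n$, and $\mu\in\mathbb R^q_+$ such that

$$\sum_{i=1}^p\lambda_ic_i=\sum_{j=1}^q\mu_ja_{t^j}. \tag{KKT}$$

No topology on $T$ is assumed in this section.

**Theorem 6** ([6, Theorem 23]) *Let $\bar x\in X$.*

*(i) If (KKT) holds at $\bar x$, then $\bar x\in X_{wE}$. If it holds with $\lambda\in\mathbb R^p_{++}$, then $\bar x\in X_{pE}$. If it holds with $\{a_{t^j}:\mu_j>0\}$ a basis of $\mathbb R^n$, then $\bar x\in X_{sE}\cap X_{pE}$, even if some $\lambda_i$ vanish.*

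*(ii) Assume LFMCQ at $\bar x$. If $\bar x\in X_{wE}$, then (KKT) holds at $\bar x$. If $\bar x\in X_{pE}$, it holds with $\lambda\in\mathbb R^p_{++}$. In either case, both sides of (KKT) are nonzero when $0_n\notin\operatorname{conv}\{c_1,\dots,c_p\}$.*

**Proof:** (i) Rescale $(\lambda,\mu)$ so that $\sum_i\lambda_i=1$. For $d\in D$, put $y=f(d)$ and $\sigma_j=\mu_ja_{t^j}'d$. Each $\sigma_j$ is nonnegative because $t^j$ is active, so

$$0\le\sum_{j=1}^q\sigma_j=\lambda'y\le m(y). \tag{3}$$

By Lemma 1(i), $\bar x\in X_{wE}$.

Let $\lambda\in\mathbb R^p_{++}$. Since $m(y)\ge0$, we have $0\le\lambda'y\le\lambda_iy_i+m(y)$ for every $i$. So Lemma 1(ii) applies with $\rho=1/\min_i\lambda_i$.

Under the basis assumption, write $c_i=\sum_j\gamma_{ij}\mu_ja_{t^j}$ and choose $\rho>\max_{i,j}|\gamma_{ij}|$. By (3),

$$y_i=\sum_j\gamma_{ij}\sigma_j\ge-\rho\sum_j\sigma_j\ge-\rho\,m(y).$$

Moreover, if $d\ne0_n$, then some $\sigma_j$ is nonzero, and (3) gives $m(y)>0$. By Lemma 1(ii) and (iii), $\bar x\in X_{pE}\cap X_{sE}$.

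(ii) Take $\lambda$ from Lemma 2 and put $c=\sum_i\lambda_ic_i$. Then $c'x\ge c'\bar x$ on $X$. By LFMCQ, this inequality is a consequence of the constraints indexed by a finite set $S\subset T$. (If $c=0_n$, take $S=\emptyset$.)

Suppose that $a_t'd\ge0$ for all $t\in S\cap T(\bar x)$. The other constraints of $S$ are finitely many and strict at $\bar x$, so $\bar x+sd$ satisfies all constraints of $S$ for small $s>0$. Hence $c'd\ge0$. Choose a minimal subset $\{t^1,\dots,t^q\}$ of $S\cap T(\bar x)$ whose inequalities $a_{t^j}'d\ge0$ still imply $c'd\ge0$. Lemma 4 gives $q\le n$ and $c=\sum_j\mu_ja_{t^j}$ with $\mu\in\mathbb R^q_+$. This is (KKT), and $\lambda$ has the required signs by Lemma 2.

Finally, $c/\sum_i\lambda_i$ belongs to $\operatorname{conv}\{c_1,\dots,c_p\}$, which proves the last assertion. $\square$

## 5 KKT conditions in continuous VSIO

The necessary conditions under EKTCQ are a special case of Theorem 6.

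**Corollary 7** *Let $P$ be continuous, let EKTCQ hold at $\bar x\in X$, and let $A(\bar x)$ be closed. Then $\bar x\in X_{wE}$ if and only if (KKT) holds at $\bar x$, and $\bar x\in X_{pE}$ if and only if it holds with $\lambda\in\mathbb R^p_{++}$.*

**Proof:** By Lemma 5, LFMCQ holds at $\bar x$, so both parts of Theorem 6 apply. $\square$

The first equivalence contains [6, Theorem 24], without its hypothesis $0_n\notin\operatorname{conv}\{c_1,\dots,c_p\}$. The second contains [6, Corollary 29], where $A(\bar x)$ is required to be finitely generated. Closedness cannot be dropped from the first equivalence, by [6, Example 25].
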